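\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Affine phase retrieval with a designed bias]{Affine phase retrieval with a designed dominant bias at every redundancy above two}
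\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of $x\in\C^n$ from $|Ax+b|$ when the matrix $A$ is prescribed and only the bias $b$ can be chosen. Suppose that $A$ is injective and that every subspace $V$ of its range occupies at least $\sigma\dim V$ coordinates, where $\sigma>2$. For each $\rho<(\sqrt{\sigma-1}-1)/\sqrt{2\sigma}$, we prove that the phases of $b$ can be chosen in $\{1,\iu\}$ so that a linearly convergent iteration recovers all signals with $|Ax|\le\rho|b|$ entrywise. The threshold two is sharp for every matrix. The recovery is stable with dimension-free constants in a weighted norm that depends on $A$. For Fourier measurements of signals with an arbitrary known support, it is stable in the Euclidean norm, also in infinite dimensions. For signals of unrestricted size with known support $T$ in an abelian group of order $N$, linear decoding of the Fourier intensities has the sharp threshold $N=2|T|+|T-T|$.

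The main tool is a new theorem of Kadison--Singer type. It gives the lower spectral bound $(1-\sqrt\eps)^2$ for every $\eps<1$, either after a reweighting or under a transitive symmetry. In particular, Weaver's $KS_2$ holds for harmonic frames at every redundancy above two. The choice of the phases is non-constructive.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

In affine phase retrieval, an unknown vector $x_0\in\C^n$ is observed through
\begin{equation}\label{eq:model}
 y_j=|(Ax_0)_j+b_j|+\zeta_j,\qquad j=1,\dots,m .
\end{equation}
The matrix $A\in\C^{m\times n}$ and the bias $b\in\C^m$ are known, and $\zeta\in\R^m$ is noise. This is the model of a single hologram, in which $Ax_0$ is the object wave and $b$ is the reference wave.

Huang, Sun and Xu \cite{HSX} proved stable recovery of sparse signals from such data when $A$ is Gaussian and $b$ satisfies mild size conditions. They also observed that the position of $b$ relative to the range of $A$ matters: if $b$ lies in that range, no decoder is instance optimal. In the applications that motivate their work, $A$ is not random. It is fixed by the optics and by the support of the object, and the experimenter controls $b$. This leads to two questions.

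\begin{itemize}
\item[] {\bf Question} 1: For which matrices $A$ is there a bias that determines every signal whose wave $Ax$ is weaker than $b$ by a fixed factor, independent of the dimension?
\item[] {\bf Question} 2: For Fourier measurements and a known support of arbitrary shape, how much oversampling is needed for recovery with dimension-free stability?
\end{itemize}

Each complex unknown needs at least two real equations. We show that any fixed margin over this count is enough in both questions.

\subsection{Related Works}

\subsubsection{Affine phase retrieval}
Gao, Sun, Wang and Xu \cite{GSWX} showed that $3n$ is the least number of measurements for which $x\mapsto|Ax+b|$ can be injective on $\C^n$. With fewer measurements, the set of signals must therefore be restricted. For Gaussian $A$, a sufficiently large bias and $m$ of order $n\log n$, Huang and Xu \cite{HX} obtained linearly convergent algorithms. Without a bias, no frame of an infinite-dimensional Hilbert space gives uniformly stable phase retrieval \cite{CCD}.

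\subsubsection{Fourier phase retrieval and holography}
Miao, Sayre and Chapman \cite{MSC} proposed, by counting equations, that a diffraction pattern should be oversampled by a factor greater than two. Recovery methods that use a reference usually depend on geometry. Off-axis holography \cite{LU} and the references studied in \cite{BSLLC} separate the object from its autocorrelation. In one dimension, a strong impulse at one end of the support makes the signal minimum phase \cite{HES}. These constructions do not apply to a general support scattered over the whole field of view.

\subsubsection{The Kadison--Singer problem}
Let $v_j$ be independent, finitely supported random vectors with $\sum_j\E v_jv_j^*=I$ and $\E\norm{v_j}^2\le\eps$. Marcus, Spielman and Srivastava \cite{MSS} proved that some outcome satisfies $\sum_jv_jv_j^*\preceq(1+\sqrt\eps)^2I$. This established Weaver's conjecture $KS_2$ \cite{Weaver}: a Parseval frame whose squared norms are at most a small constant $\delta$ splits into two frames with uniform bounds. Bownik, Casazza, Marcus and Speegle \cite{BCMS} extended the range to $\delta<1/4$. Combined with the reduction in Section \ref{sec:general}, their theorem would answer our questions at redundancy above four.

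Recent work concerns discrepancy bounds of the form $C\sqrt\delta$. See \cite{Kathuria,JSS} for polynomial-time algorithms, and the introduction of \cite{Counter} for work on the constant. Lower bounds for roots of mixed characteristic polynomials are used in \cite{CL} for restricted invertibility, where the selected vectors are linearly independent. Exponential frames with controlled bounds are constructed in \cite{NOU}, and near the critical density in \cite{BV}. Those constructions select one subfamily freely from a large family. Our problem requires one choice at every measurement, with almost no measurements to spare.

\subsection{Our contributions}

We assume throughout that $A$ has rank $n$. For a subspace $V\subseteq\C^m$, let $\supp V$ be the set of coordinates that do not vanish identically on $V$.

\begin{defn}
The redundancy of $A$ is
\[
 \sigma(A):=\min\Big\{\frac{|\supp V|}{\dim V}:\ V\ne\{0\}\text{ is a complex subspace of }A\C^n\Big\}.
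\]
\end{defn}

We have $\sigma(A)\le m/n$, with equality if every $n$ rows of $A$ are linearly independent. We begin with two obstructions. The first is the equation count. The second shows that no single bias gives dimension-free stability for all supports of a given positive density, so in Question 2 the bias has to depend on the support.

\begin{thm}\label{th:impos}
\begin{enumerate}
\item[(a)] If $\sigma(A)<2$, then for every $b\in\C^m$ the map $x\mapsto|Ax+b|$ fails to be injective on every nonempty open set.
\item[(b)] Let $\delta,\eta\in(0,1)$, let $N$ be sufficiently large in terms of $\delta$ and $\eta$, and let $F$ be the unitary Fourier matrix of $\Z_N$. For every $b\in\C^N$ there is a vector $z\neq0$ with at most $\delta N$ nonzero entries such that
\[
 \big\||F(\tau z)+b|-|F(-\tau z)+b|\big\|\le\eta\norm{2\tau z}\qquad\text{for all }\tau>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
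(a) Take $V\subseteq A\C^n$ with $|\supp V|<2\dim V$, and fix $x_0$. The real-linear equations $\re(\overline{(Ax_0+b)_j}\,h_j)=0$, $j\in\supp V$, have a nonzero solution $h=Az\in V$. Then $x_0+\tau z$ and $x_0-\tau z$ give the same data for every real $\tau$.

(b) Write $b_j=|b_j|\omega_j$ with $|\omega_j|=1$. Since $|b_j+v|+|b_j-v|\ge2|b_j|$, we have
\begin{equation}\label{eq:twin}
 \big||b_j+v|-|b_j-v|\big|\le2|\re(\bar\omega_jv)|\qquad(v\in\C).
\end{equation}
Fix an integer $L\ge64/(\delta\eta)^2$ and divide the unit circle into finitely many arcs of length at most $\eta/4$. By van der Waerden's theorem, for large $N$ there is an $L$-term progression $J=\{j_0+la:0\le l<L\}\subseteq\{0,\dots,N-1\}$ on which $\omega_j$ stays in one arc. The unit vector $u=\iu\omega_{j_0}\one_J/\sqrt L$ satisfies $\norm{\re(\bar\omega u)}\le\eta/4$.

Put $x=F^*u$ and $T=\{t:\operatorname{dist}(at/N,\Z)\le\delta/4\}$. The order of $a$ in $\Z_N$ is at least $L$, so $|T|/N\le\delta/2+1/L\le\delta$. Summing a geometric series gives $|x_t|^2\le4/(\delta^2NL)$ for $t\notin T$. Hence $z=x\one_T$ satisfies $\norm{z-x}\le\eta/4$, and so $\norm{\re(\bar\omega Fz)}\le\eta/2\le\eta\norm z$. Now apply \eqref{eq:twin}.
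\end{proof}

\subsubsection{General matrices}

Write $b_j=\beta_j\omega_j$ with $\beta_j>0$ and $|\omega_j|=1$. The signals dominated by the bias with ratio $\rho\in(0,1)$ form the set
\[
 X(b,\rho):=\{x:\ |(Ax)_j|\le\rho\beta_j\text{ for all }j\}.
\]
Given data $y$, let $\tilde y_j$ be the point of $[(1-\rho)\beta_j,(1+\rho)\beta_j]$ nearest to $y_j$, and put
\[
 R(u)_j:=\re(\bar\omega_ju_j)+\frac{\min(|u_j|,\rho\beta_j)^2+\beta_j^2-\tilde y_j^2}{2\beta_j}.
\]
For weights $w_j>0$, let $W=\diag(w)$ and $\norm u_w^2=\sum_jw_j|u_j|^2$. We decode by the iteration
\begin{equation}\label{eq:iter}
 x^{(l+1)}=x^{(l)}-(A^*WA)^{-1}A^*W\big(\omega R(Ax^{(l)})\big).
\end{equation}
It is a version of the familiar procedure of repeatedly subtracting the estimated intensity of the object wave from the hologram.

\begin{thm}\label{th:general}
Let $2<\sigma<\sigma(A)$ and
\begin{equation}\label{eq:kappa}
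 \kappa:=\frac{\sqrt{\sigma-1}-1}{\sqrt{2\sigma}}.
\end{equation}
There are phases $\omega\in\{1,\iu\}^m$ and weights $w_j>0$, depending only on $A$ and $\sigma$, such that the following holds for all amplitudes $\beta_j>0$ and all $0<\rho<\kappa$.
\begin{enumerate}
\item[(a)] For all $x,x'\in X(b,\rho)$,
\[
 \frac{\kappa-\rho}{1+\rho}\norm{A(x-x')}_w\le\big\||Ax+b|-|Ax'+b|\big\|_w\le\norm{A(x-x')}_w .
\]
\item[(b)] Let $y$ be given by \eqref{eq:model}, with $x_0\in X(b,\rho)$ and arbitrary noise $\zeta$. From any starting point, \eqref{eq:iter} converges to a vector $\hat x$, and
\begin{align*}
 \norm{A(x^{(l)}-\hat x)}_w&\le(1-\kappa^2+\rho^2)^{l/2}\norm{A(x^{(0)}-\hat x)}_w,\\
 \norm{A(\hat x-x_0)}_w&\le\frac{1+\rho}{\kappa-\rho}\norm\zeta_w .
\end{align*}
\end{enumerate}
\end{thm}

No randomness, incoherence or conditioning of $A$ is assumed. The admissible ratio $\rho$ depends on the redundancy alone. For example, $\rho=1/6$ is admissible for every matrix with $\sigma(A)\ge3$. Together with Theorem \ref{th:impos}(a), this identifies two as the threshold in Question 1.

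\subsubsection{Fourier measurements}

The weights are unnecessary when all measurements play the same role.

\begin{defn}
A symmetry of $A$ is a product of a permutation matrix and a diagonal unitary matrix that maps $A\C^n$ onto itself. We call $A$ homogeneous if its symmetries act transitively on the $m$ coordinates.
\end{defn}

Let $F$ be the unitary Fourier matrix of a finite abelian group $G$ of order $N$. For any nonempty $T\subseteq G$, the matrix $F_T$ formed by the columns indexed by $T$ is homogeneous, because its range is translation invariant. The analysis matrices of finite Gabor frames on lattices, and of all frames that are orbits of finite unitary groups, are also homogeneous.

\begin{thm}\label{th:homog}
If $A$ is homogeneous and $m>2n$, then the conclusions of Theorem \ref{th:general} hold with $\sigma=m/n$ and $w_j=1$ for all $j$. In particular, they hold for $A=F_T$ and $\sigma=N/|T|$ whenever $N>2|T|$.
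\end{thm}

For $A=F_T$, the error bound controls $\norm{\hat x-x_0}$ itself, with no minimization over a global phase. One step of \eqref{eq:iter} costs two Fourier transforms. The constants do not depend on the size or the shape of $T$, which allows a passage to infinite dimensions. Let $\mathbb T^D=\R^D/\Z^D$.

\begin{thm}\label{th:infinite}
Let $S\subseteq\mathbb T^D$ be measurable with $|S|>0$, and let $A:L^2(S)\to\ell^2(\Z^D)$ send a function to its Fourier coefficients.
\begin{enumerate}
\item[(a)] If $|S|<1/2$, there is $\omega\in\{1,\iu\}^{\Z^D}$ for which the conclusions of Theorem \ref{th:general} hold with $\sigma=1/|S|$, $w_j=1$ and noise in $\ell^2$.
\item[(b)] If $|S|>1/2$, there is no sequence $b$ for which $x\mapsto|Ax+b|$ has a positive lower Lipschitz bound, with respect to the $\ell^2$ distance, on a neighborhood of $0$.
\end{enumerate}
\end{thm}

With more oversampling, the restriction on the size of the signal can be removed and the decoder can be linear in the intensities. We determine the threshold for this as well.

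\begin{thm}\label{th:linear}
Let $T\subseteq G$ be nonempty and put $\eps=(2|T|+|T-T|)/N$.
\begin{enumerate}
\item[(a)] If $\eps<1$, there are $\omega\in\{\pm1,\pm\iu\}^N$ and a real-linear map $\Lambda:\R^N\to\C^T$ such that
\[
 \Lambda\big(|F_Tx+\beta\omega|^2\big)=\beta x\quad\text{for all }x\in\C^T,\ \beta>0,
 \qquad\norm\Lambda\le\frac1{\sqrt2\,(1-\sqrt\eps)} .
\]
\item[(b)] If $\eps>1$, there are no $b\in\C^N$ and real-affine map $\Lambda$ with $\Lambda(|F_Tx+b|^2)=x$ on a nonempty open subset of $\C^T$.
\end{enumerate}
\end{thm}

For comparison, off-axis separation requires a translate of $T$ that avoids $T-T$. No such translate exists when $T+T-T=G$.

\subsubsection{A Kadison--Singer theorem up to the critical redundancy}

All the positive results above follow from the next theorem. For an integer $r\ge2$ and $0<\eps<1$, put
\[
 \lambda_r(\eps):=\Big(\sqrt{1-\eps/r}-\sqrt{\eps-\eps/r}\Big)^2\ \ge\ (1-\sqrt\eps)^2 .
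\]

\begin{thm}\label{th:KS}
Let $v_1,\dots,v_m$ be independent, finitely supported random vectors in $\C^d$. Suppose that the matrices $M_j=\E v_jv_j^*$ satisfy
\[
 \sum_jM_j=I,\qquad\rank M_j\le r,\qquad\tr M_j\le\eps<1 .
\]
Then there are deterministic weights $w_j>0$ such that, with positive probability,
\begin{equation}\label{eq:KS}
 \sum_jw_jv_jv_j^*\ \succeq\ \lambda_r(\eps)\sum_jw_jM_j .
\end{equation}
If $\det(\sum_jz_jM_j)$ is invariant under a transitive group of permutations of $z_1,\dots,z_m$, then one can take $w_j=1$ for all $j$.
\end{thm}

Rado's theorem \cite{Rado} implies that some outcome spans $\C^d$ when $\eps\le1$. For $\eps>1$ there may be fewer than $d$ vectors. Theorem \ref{th:KS} thus gives a dimension-free spectral form of this spanning statement for all $\eps$ below the critical value. It has the following consequence for frames.

\begin{cor}\label{cor:weaver}
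Let $r\ge2$ and $0<\delta<1/r$. Consider either a finite Parseval frame with homogeneous analysis matrix and squared norms $\delta$, or the Parseval frame $\{\e^{2\pi\iu j\cdot t}\}_{j\in\Z^D}$ of $L^2(S)$, where $S\subseteq\mathbb T^D$ has measure $\delta$. The frame can be partitioned into $r$ frames, each with lower frame bound
\[
 \frac1r\Big(\sqrt{1-\delta}-\sqrt{(r-1)\delta}\Big)^2 .
\]
For $r=2$, both parts have frame bounds $\frac12\pm\sqrt{\delta(1-\delta)}$.
\end{cor}

No such partition exists for $\delta>1/r$, by a dimension count in the first case and by Landau's density theorem \cite{Landau} in the second.

\begin{rem}
Without symmetry, the weights in Theorem \ref{th:KS} cannot be omitted. Take a rooted tree with all leaves at depth $L$, in which the root has five children and every other internal vertex has two. Assign to each edge the vector $(e_{\rm parent}\pm\sqrt3\,e_{\rm child})/\sqrt5$ with a uniform random sign, and to each leaf the vector $\sqrt{2/5}\,e_{\rm leaf}$. The hypotheses hold with $r=2$ and $\eps=4/5$. For every outcome, some vector $x$ with $|x_i|=3^{-{\rm depth}(i)/2}$ is orthogonal to all edge vectors. It has $\norm x\ge1$ and $\sum_j|v_j^*x|^2=(2/3)^L$.

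In the symmetric case, the constant is optimal for $r=2$ and $\eps=2/k$, $k\ge3$. Take an edge-transitive $k$-regular graph of large girth and assign $(e_i\pm e_{i'})/\sqrt k$ to each edge $ii'$. Signs can be removed on any ball that is a tree. Hence every outcome has least eigenvalue at most $1-2\sqrt{k-1}/k+o(1)=\lambda_2(2/k)+o(1)$ as the girth grows.
\end{rem}

\begin{rem}
We prove that good phases exist, but give no polynomial-time algorithm for finding them. They are chosen once for each $A$, and a candidate can be checked by computing one singular value; see \eqref{eq:margin}. Independent uniform phases do not suffice. They contain long constant runs, so the proof of Theorem \ref{th:impos}(b) with $a=1$ applies to a fixed interval $T$ centered at $0$. We also give no bound on the ratios of the weights in Theorem \ref{th:general}, and we do not claim that \eqref{eq:kappa} is the largest admissible ratio of signal to bias.
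\end{rem}

\subsection{Notations}
The symbol $\norm\cdot$ denotes the Euclidean or $\ell^2$ norm, or the corresponding operator norm. Products, conjugates, moduli, exponentials, and real and imaginary parts of vectors are taken entrywise. We write $\one_J$ for the indicator vector of $J$, $\one$ for the all-ones vector, and $e_i$ for a standard basis vector. The relation $M\succeq M'$ means that $M-M'$ is positive semidefinite. We abbreviate $\partial/\partial z_j$ to $\partial_j$. A real polynomial is real stable if it has no zero with all variables in the open upper half-plane.

\section{Proof of Theorem \ref{th:KS}}

By the interlacing method of \cite{MSS}, it suffices to bound the least root of a mixed characteristic polynomial from below. The barrier argument of \cite{MSS} treats one variable at a time. We deform all variables together, with a parameter $t$. Real-rootedness gives a quadratic inequality between two quantities $\mu_j$ and $\nu_j$ attached to each variable. While $0\le\mu_j\le\eps$, this inequality excludes one particular value of $\nu_j$, so $\nu_j$ stays below that value by continuity. Symmetry keeps $\mu_j$ fixed. Without symmetry, we keep it fixed by moving the weights, using the Brouwer degree.

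Two earlier ideas are related. Csikv\'ari \cite{Csikvari} used transitivity to turn a local inequality into a global one for matchings, and Gurvits \cite{Gurvits} combined stable polynomials with scaling.

Fix
\[
 \lambda=\lambda_r(\eps)\in(0,1),\qquad c=1-1/r,\qquad t_0=\frac1{1-\lambda}>1 .
\]
Let
\[
 p(z)=\det\Big(\sum_jz_jM_j\Big)=\sum_{\alpha\in\mathcal A}a_\alpha z^\alpha,
\]
where $\mathcal A$ is the set of exponents with nonzero coefficient. By the Cauchy--Binet formula, $a_\alpha>0$, $\sum_j\alpha_j=d$ and $\alpha_j\le r$ for $\alpha\in\mathcal A$. Moreover, $\sum_\alpha a_\alpha=1$, and
\[
 \bar\alpha:=\sum_\alpha a_\alpha\alpha=\nabla p(\one)=(\tr M_j)_{j=1}^m\in[0,\eps]^m .
\]

For $\theta\in\R^m$, put $w=\e^\theta$, $M_\theta=\sum_jw_jM_j$ and $v_j^\theta=\sqrt{w_j}\,M_\theta^{-1/2}v_j$. The matrices $\E v_j^\theta(v_j^\theta)^*$ sum to $I$, and the associated determinant is
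\[
 p_\theta(z)=\sum_\alpha a_\alpha(\theta)z^\alpha,\qquad a_\alpha(\theta)=\frac{a_\alpha\e^{\ip\alpha\theta}}{p(\e^\theta)} .
\]
Let $\gamma_1(\theta)\le\dots\le\gamma_d(\theta)$ be the roots of the monic polynomial $s\mapsto\prod_j(1-\partial_j)p_\theta|_{z=s\one}$. They are real by Lemma \ref{le:MSS}, and they depend continuously on $\theta$. By the same lemma, \eqref{eq:KS} follows once we find $\theta$ with
\begin{equation}\label{eq:goal}
 \gamma_1(\theta)\ge\lambda,\qquad\text{that is,}\qquad 1-t_0+t_0\gamma_1(\theta)\ge0 .
\end{equation}

Define
\begin{equation}\label{eq:Z}
 Z(t,\theta):=\prod_j(1+t\partial_j)p_\theta\Big|_{z=(1-t)\one}=\prod_{i=1}^d\big(1-t+t\gamma_i(\theta)\big).
\end{equation}
The second equality follows from homogeneity: the $l$th elementary symmetric function of the $\gamma_i$ is $\sum_{|J|=l}(\prod_{j\in J}\partial_j)p_\theta(\one)$, and it appears on both sides with the factor $t^l(1-t)^{d-l}$. Expanding in monomials gives
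\[
 Z(t,\theta)=\sum_\alpha a_\alpha(\theta)\Psi_\alpha(t),\qquad\Psi_\alpha=\prod_j\psi_{\alpha_j},\qquad\psi_k(t)=(1-t)^k+kt(1-t)^{k-1},
\]
with $\psi_0=1$.

For fixed $(t,\theta)$, let $f_j$ be the polynomial in $z_j$ obtained from $\prod_{i\ne j}(1+t\partial_i)p_\theta$ by setting $z_i=1-t$ for all $i\ne j$. Wherever $Z\ne0$, define the continuous functions
\[
 \mu(t,\theta):=\frac1Z\sum_\alpha a_\alpha(\theta)\Psi_\alpha(t)\,\alpha\in\R^m,\qquad
 \nu_j(t,\theta):=\frac{f_j''(1-t)}Z .
\]

\begin{lem}\label{le:local}
Suppose that $Z(t,\theta)\ne0$, and put $s_j=\mu_j+t(t-1)\nu_j$. Then
\begin{equation}\label{eq:local}
 \nu_j\le cs_j^2+t\nu_js_j\qquad(j=1,\dots,m),
\end{equation}
and
\begin{equation}\label{eq:trace}
 \sum_{i=1}^d\frac1{1-t+t\gamma_i(\theta)}=d+t^2\sum_{j=1}^m\nu_j .
\end{equation}
\end{lem}

\begin{proof}
If $\phi(z)=z^k$, and $\phi,\phi',\phi''$ are evaluated at $1-t$, direct calculation gives
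\[
 \psi_k=\phi+t\phi',\qquad k\psi_k=\phi'+t(1-t)\phi'',\qquad\frac{d\psi_k}{dt}=-t\phi'' .
\]
Sum over the monomials of $p_\theta$, using the product rule for the last identity. With $f_j,f_j',f_j''$ evaluated at $1-t$, we obtain
\begin{equation}\label{eq:three}
 Z=f_j+tf_j',\qquad Z\mu_j=f_j'+t(1-t)f_j'',\qquad\frac{\partial Z}{\partial t}=-t\sum_jf_j'' .
\end{equation}
In particular, $f_j'/Z=s_j$ and $f_j/Z=1-ts_j$.

The polynomial $f_j$ is nonzero and has degree at most $r$. By Lemma \ref{le:stable}, it is real-rooted and satisfies $f_jf_j''\le c(f_j')^2$. Dividing by $Z^2$ gives \eqref{eq:local}.

By \eqref{eq:Z}, the left side of \eqref{eq:trace} equals $d-tZ^{-1}\partial Z/\partial t$. Thus \eqref{eq:trace} follows from the last identity in \eqref{eq:three}.
\end{proof}

The next lemma supplies the excluded value. It is the only place where the formula for $\lambda$ is used.

\begin{lem}\label{le:gap}
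There is $\nu_*>c\eps^2$ such that, for all $t\in[0,t_0)$ and $u\in[0,\eps]$, the number $s=u+t(t-1)\nu_*$ satisfies
\[
 cs^2+t\nu_*s<\nu_* .
\]
\end{lem}

\begin{proof}
The definition of $\lambda$ reads $\sqrt\lambda+\sqrt{c\eps}=\sqrt{1-\eps+c\eps}$, so $1-\lambda-\eps=2\sqrt{c\eps\lambda}$. Multiply by $t_0$ and use $t_0\lambda=t_0-1$. This gives
\[
 t_0\eps<1,\qquad(1-t_0\eps)^2=4c\eps t_0(t_0-1).
\]
Consequently, the quadratic equation
\[
 \big(t_0+ct_0(t_0-1)\big)s^2-(1+t_0\eps)s+\eps=0
\]
has the double root $s_*=2\eps/(1+t_0\eps)>\eps$. Equivalently,
\[
 ct_0(t_0-1)s_*^2=(s_*-\eps)(1-t_0s_*).
\]
Set $\nu_*=(s_*-\eps)/(t_0(t_0-1))>0$. Then
\[
 s_*=\eps+t_0(t_0-1)\nu_*,\qquad cs_*^2+t_0\nu_*s_*=\nu_* .
\]
In particular, $\nu_*>c\eps^2$.

Now let $t,u,s$ be as in the statement. Since $t(t-1)<t_0(t_0-1)$, we have $s<s_*$. If $s\ge0$, then $cs^2+t\nu_*s<cs_*^2+t_0\nu_*s_*=\nu_*$. If $s<0$, then $s\ge-t\nu_*$ gives $cs+t\nu_*\ge0$, so $cs^2+t\nu_*s\le0<\nu_*$.
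\end{proof}

\begin{proof}[Proof of Theorem \ref{th:KS}]
Let $V=\operatorname{span}\{\alpha-\alpha':\alpha,\alpha'\in\mathcal A\}\subseteq\R^m$. Both $\mu$ and $\bar\alpha$ are affine combinations of the points of $\mathcal A$, so $\mu-\bar\alpha$ takes values in $V$. Define
\[
 U=\big\{(t,\theta)\in[0,t_0)\times V:\ 1-t+t\gamma_1(\theta)>0,\ \ \nu_j(t,\theta)<\nu_*\text{ for all }j\big\}.
\]
This set is relatively open in $[0,t_0)\times V$. Let $\overline U$ be its closure in that space. At $(0,0)$ we have $Z=1$ and $\mu=\bar\alpha$, and \eqref{eq:local} gives $\nu_j\le c\eps^2<\nu_*$. Hence $(0,0)\in U$.

Put $K=d+t_0^2m\nu_*$. On $U$, all terms on the left side of \eqref{eq:trace} are positive, and their sum is at most $K$. By continuity,
\begin{equation}\label{eq:lower}
 1-t+t\gamma_1(\theta)\ge K^{-1},\qquad Z(t,\theta)\ge K^{-d}\qquad\text{on }\overline U .
\end{equation}
Thus $\mu$ and the $\nu_j$ are defined and continuous on $\overline U$, and $\nu_j\le\nu_*$ there. If $\mu=\bar\alpha$ at a point of $\overline U$, then \eqref{eq:local} and Lemma \ref{le:gap} exclude $\nu_j=\nu_*$. Therefore
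\begin{equation}\label{eq:inside}
 \Sigma:=\{(t,\theta)\in\overline U:\ \mu(t,\theta)=\bar\alpha\}\ \subseteq\ U .
\end{equation}

{\bf Case 1: $p$ has a transitive symmetry, or $V=\{0\}$.}
In this case $\mu(t,0)=\bar\alpha$ whenever $Z(t,0)\neq0$. This is clear if $V=\{0\}$. Under a transitive symmetry, both vectors have equal coordinates that sum to $d$. By \eqref{eq:lower} and \eqref{eq:inside}, the nonempty open set $\{t:(t,0)\in U\}$ is also closed in $[0,t_0)$. It is therefore the whole interval. Letting $t\uparrow t_0$ gives \eqref{eq:goal} with $\theta=0$, that is, with $w=\one$.

{\bf Case 2: the remaining case.}
We first show that $\Sigma$ is bounded. Otherwise there are $(t_l,\theta_l)\in\Sigma$ with $\norm{\theta_l}\to\infty$ and $\theta_l/\norm{\theta_l}\to\xi\in V$. Let $h=\max_{\alpha\in\mathcal A}\ip\alpha\xi$. If $\ip\alpha\xi<h$, then $a_\alpha(\theta_l)\to0$. The functions $\Psi_\alpha$ are bounded on $[0,t_0]$, so \eqref{eq:lower} gives
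\[
 \ip{\bar\alpha}\xi-h=\frac1{Z(t_l,\theta_l)}\sum_\alpha a_\alpha(\theta_l)\Psi_\alpha(t_l)\big(\ip\alpha\xi-h\big)\longrightarrow0 .
\]
Since $\bar\alpha$ is an average of all points of $\mathcal A$ with positive coefficients, it follows that $\ip\alpha\xi=h$ for every $\alpha\in\mathcal A$. Then $\xi\perp V$, which is impossible for a unit vector in $V$.

Choose $L$ such that $\norm\theta<L$ on $\Sigma$. Fix $t_1\in(0,t_0)$ and let
\[
 \Omega=\{(t,\theta)\in U:\ t\le t_1,\ \norm\theta<L\}.
\]
The map $H=\mu-\bar\alpha$ is continuous from $\overline\Omega$ to $V$. By \eqref{eq:inside} and the choice of $L$, it has no zero in $\overline\Omega\setminus\Omega$.

At $t=0$ we have $\Psi_\alpha=1$, so $H(0,\cdot)$ is the gradient on $V$ of $\log p(\e^\theta)-\ip{\bar\alpha}\theta$. The Hessian of this function is the covariance of $\alpha$ under the probabilities $a_\alpha(\theta)$, which is positive definite on $V$. Hence $\theta=0$ is the only zero of $H(0,\cdot)$, and its Jacobian determinant is positive. Since $(0,0)\in\Omega$, the Brouwer degree at $t=0$ equals $1$. Lemma \ref{le:degree} now gives $\theta$ with $(t_1,\theta)\in\Sigma$.

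Finally, let $t_1\uparrow t_0$. The corresponding vectors $\theta$ are bounded, so a subsequence converges. By \eqref{eq:lower} and the continuity of $\gamma_1$, the limit satisfies \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem \ref{th:general} and Theorem \ref{th:homog}}\label{sec:general}

The following lemma reduces both theorems to a linear inequality. We allow a countable index set, for later use.

\begin{lem}\label{le:contract}
Let $A$ be a bounded injective operator from a Hilbert space to a weighted $\ell^2$ space, with closed range $E$. Suppose that $|\omega_j|=1$ and
\begin{equation}\label{eq:margin}
 \norm{\re(\bar\omega h)}_w\ge\kappa\norm h_w\qquad\text{for all }h\in E .
\end{equation}
Then conclusions (a) and (b) of Theorem \ref{th:general} hold for all $\beta_j>0$, all $0<\rho<\kappa$, and all noise with $\norm\zeta_w<\infty$.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projection onto $E$ for the weighted inner product. In terms of $u=Ax$, the iteration \eqref{eq:iter} is
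\[
 u\mapsto\Phi(u):=P\big(u-\omega R(u)\big).
\]
Put $u_0=Ax_0$. Since $x_0\in X(b,\rho)$, the number $|(u_0+b)_j|$ lies in the interval $[(1-\rho)\beta_j,(1+\rho)\beta_j]$. Hence it differs from $\tilde y_j$ by at most $|\zeta_j|$, and
\begin{equation}\label{eq:res}
 |R(u_0)_j|=\frac{\big||(u_0+b)_j|^2-\tilde y_j^2\big|}{2\beta_j}\le(1+\rho)|\zeta_j| .
\end{equation}

The function $v\mapsto\min(|v|,\rho\beta_j)^2/(2\beta_j)$ is $\rho$-Lipschitz on $\C$. Thus, for $u,u'\in E$ and $h=u-u'$,
\[
 R(u)-R(u')=\re(\bar\omega h)+g,\qquad g_j\in\R,\quad|g_j|\le\rho|h_j| .
\]
Together with \eqref{eq:res}, this shows that $\Phi$ is well defined on $E$. It also gives
\[
 \Phi(u)-\Phi(u')=P\big(\omega(\iu\im(\bar\omega h)-g)\big).
\]
By \eqref{eq:margin},
\[
 \norm{\Phi(u)-\Phi(u')}_w^2\le\norm{\im(\bar\omega h)}_w^2+\norm g_w^2\le(1-\kappa^2+\rho^2)\norm h_w^2 .
\]
Therefore $\Phi$ has a unique fixed point $\hat u=A\hat x$, and the iterates converge at the stated rate.

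Now take $u=\hat u$ and $u'=u_0$. Then $h=P(\omega(\iu\im(\bar\omega h)-g-R(u_0)))$, so
\[
 \norm h_w^2\le(1-\kappa^2)\norm h_w^2+\big(\rho\norm h_w+(1+\rho)\norm\zeta_w\big)^2 .
\]
This gives $(\kappa-\rho)\norm h_w\le(1+\rho)\norm\zeta_w$ and proves (b).

The upper bound in (a) is the triangle inequality. For the lower bound, take $y=|Ax'+b|$. Part (b) with $x_0=x'$ shows that $\hat x=x'$. Part (b) with $x_0=x$ then gives the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
By Lemma \ref{le:scale}, there is a positive diagonal matrix $\Gamma$ such that the orthogonal projection onto $\Gamma A\C^n$ has diagonal entries at most $1/\sigma$. Let $Q\in\C^{m\times n}$ have orthonormal columns spanning this space. Its rows have squared norms at most $1/\sigma$.

Identify $\C^n$ with $\R^{2n}$. Choose $\omega_j$ independently and uniformly from $\{1,\iu\}$, and define $v_j\in\R^{2n}$ by
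\[
 \ip{v_j}x=\sqrt2\,\re\big(\bar\omega_j(Qx)_j\big).
\]
Then $\E\ip{v_j}x^2=|(Qx)_j|^2$. Hence $\sum_jM_j=I$, $\rank M_j\le2$ and $\tr M_j\le2/\sigma<1$. Since $\lambda_2(2/\sigma)=2\kappa^2$, Theorem \ref{th:KS} gives weights $w_j'>0$ and phases such that
\[
 \sum_jw_j'\big(\re(\bar\omega_j(Qx)_j)\big)^2\ge\kappa^2\sum_jw_j'|(Qx)_j|^2\qquad(x\in\C^n).
\]
This is \eqref{eq:margin} with $w_j=w_j'\Gamma_{jj}^2$. Apply Lemma \ref{le:contract}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:homog}]
The orthogonal projection onto $E=A\C^n$ commutes with all symmetries of $A$. Its diagonal is therefore constant and equal to $n/m$. We can thus use the preceding proof with $\Gamma=I$ and $\sigma=m/n$.

The polynomial $\det(\sum_jz_jM_j)$ is the determinant of the quadratic form $h\mapsto\sum_jz_j|h_j|^2$ on the real Euclidean space $E$. Each symmetry is an isometry of $E$, and composing the form with it permutes the $z_j$. The polynomial is therefore invariant under a transitive group, and Theorem \ref{th:KS} applies with $w=\one$.
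\end{proof}

\section{Proof of Theorem \ref{th:infinite}, Theorem \ref{th:linear} and Corollary \ref{cor:weaver}}

\subsection{Proof of Theorem \ref{th:infinite}}

\begin{proof}
The orthogonal projection $P$ onto $E=AL^2(S)$ is convolution with
\[
 k(j)=\int_S\e^{-2\pi\iu j\cdot t}\,dt .
\]

(a) Let $N$ run through the powers of two. Choose unions $S_N$ of dyadic cubes of side $1/N$ with $|S_N\triangle S|\to0$, and let $T_N\subseteq\Z_N^D$ index these cubes. The orthogonal projection $P_N$ onto the range of $F_{T_N}$ is cyclic convolution with
\[
 k_N(j)=N^{-D}\sum_{t\in T_N}\e^{-2\pi\iu j\cdot t/N}.
\]
For each fixed $j$ we have $k_N(j)\to k(j)$. In particular, $|T_N|/N^D\to|S|$.

Identify $\Z_N^D$ with the cube $\{-N/2,\dots,N/2-1\}^D$, and extend vectors by zero. If $a$ is finitely supported, then $P_Na\to Pa$ pointwise, and
\[
 \norm{P_Na}^2=\ip{P_Na}a\longrightarrow\ip{Pa}a=\norm{Pa}^2 .
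\]
Hence $P_Na\to Pa$ in $\ell^2$.

For large $N$, the proof of Theorem \ref{th:homog} gives phases $\omega^{(N)}$ in $\{1,\iu\}$ such that
\[
 \norm{\re(\overline{\omega^{(N)}}P_Na)}\ge\kappa_N\norm{P_Na}
\]
for all $a$ supported in the cube, where $\kappa_N\to\kappa$. Extend $\omega^{(N)}$ by $1$, and pass to a subsequence that converges pointwise to some $\omega$. By dominated convergence, $\norm{\re(\bar\omega Pa)}\ge\kappa\norm{Pa}$ for all finitely supported $a$. These vectors $Pa$ are dense in $E$. Thus \eqref{eq:margin} holds, and Lemma \ref{le:contract} applies.

(b) We use Landau's eigenvalue count \cite{Landau}. Let $J=\{1,\dots,L\}^D$ and $B=P\diag(\one_J)P$. Then $0\preceq B\preceq I$ and $\tr B=|S||J|$. As $L\to\infty$,
\[
 \tr B^2=\sum_j|k(j)|^2\,|J\cap(J+j)|=(|S|-o(1))|J| .
\]
Fix $\eta\in(0,1)$. The eigenvalues of $B$ that are at most $1-\eta^2$ have sum at most $\eta^{-2}\tr(B-B^2)=o(|J|)$. For large $L$, more than $|J|/2$ eigenvalues therefore exceed $1-\eta^2$. Their eigenvectors span a subspace of $E$ of real dimension greater than $|J|$, on which $\norm{h\one_{J^c}}\le\eta\norm h$.

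Given $b$, write $b_j=|b_j|\omega_j$ with $|\omega_j|=1$. The subspace contains $h\ne0$ with $\re(\bar\omega_jh_j)=0$ for all $j\in J$. By \eqref{eq:twin},
\[
 \big\||b+\tau h|-|b-\tau h|\big\|\le\eta\norm{2\tau h}\qquad(\tau>0).
\]
Since $\eta$ and $\tau$ are arbitrarily small, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:linear}}

\begin{proof}
Let $E=F_T\C^T$, and let $Y\subseteq\R^N$ be the real span of the vectors $|h|^2$, $h\in E$. By polarization, the complex span of these vectors is the span of the characters indexed by $T-T$. Hence $\dim_\R Y=|T-T|$, $\one\in Y$, and $Y$ is translation invariant.

(a) The real Euclidean space $Y\oplus E$ has dimension $\eps N$. Choose $\omega_j$ independently and uniformly from $\{\pm1,\pm\iu\}$, and define $v_j\in Y\oplus E$ by
\[
 \ip{v_j}{(g,h)}=g_j+\sqrt2\,\re(\bar\omega_jh_j).
\]
Then $\E\ip{v_j}{(g,h)}^2=g_j^2+|h_j|^2$, so $\sum_jM_j=I$ and $\rank M_j\le3$. Translations act isometrically on $Y\oplus E$ and permute the $M_j$ transitively. Hence $\tr M_j=\eps$, and the symmetric case of Theorem \ref{th:KS} applies. It gives phases for which the map
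\[
 \mathcal L(g,h)=g+\sqrt2\,\re(\bar\omega h)
\]
has least singular value at least $1-\sqrt\eps$. Moreover,
\[
 |F_Tx+\beta\omega|^2=\mathcal L\big(|F_Tx|^2+\beta^2\one,\ \sqrt2\,\beta F_Tx\big).
\]
Let $\mathcal L^\dagger$ be the pseudoinverse of $\mathcal L$, and let $\Pi(g,h)=h$. Then $\Lambda=2^{-1/2}F_T^*\Pi\mathcal L^\dagger$ has the required properties.

(b) The identity $\Lambda(|F_Tx+b|^2)=x$ is polynomial in the real coordinates of $x$, so it extends to all of $\C^T$. Comparing quadratic terms shows that the linear part of $\Lambda$ vanishes on $Y$. This linear part also maps onto $\C^T$. Therefore $N\ge|T-T|+2|T|$, contrary to $\eps>1$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:weaver}}

\begin{proof}
Let $u_1,\dots,u_m\in\C^n$ be the finite frame. As in \cite{MSS}, let $v_j\in(\C^n)^r$ equal $\sqrt r\,u_j$ in one uniformly chosen block and zero in the other blocks. Then $M_j=I_r\otimes u_ju_j^*$ has rank $r$ and trace $r\delta<1$. The polynomial $\det(\sum_jz_jM_j)=\det(\sum_jz_ju_ju_j^*)^r$ has a transitive symmetry, as in the proof of Theorem \ref{th:homog}. Theorem \ref{th:KS} gives a partition $J_1,\dots,J_r$ with
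\[
 r\sum_{j\in J_i}u_ju_j^*\succeq\lambda_r(r\delta)I=\Big(\sqrt{1-\delta}-\sqrt{(r-1)\delta}\Big)^2I .
\]

For the exponentials, apply this to the rows of the matrices $F_{T_N}$ from the proof of Theorem \ref{th:infinite}(a). Pass to a subsequence along which the label of each $j\in\Z^D$ is eventually constant. Since $P_Na\to Pa$ in $\ell^2$, the lower bounds pass to the limit.

When $r=2$, the two frame operators sum to $I$, which gives the upper bounds.
\end{proof}

\appendix

\section{Supporting lemmas}

The results in this appendix are known.

\begin{lem}[\cite{MSS}]\label{le:MSS}
Let $v_1,\dots,v_m\in\C^d$ be independent, finitely supported random vectors, and suppose that the matrices $M_j=\E v_jv_j^*$ sum to $I$. Then
\[
 \E\det\Big(sI-\sum_jv_jv_j^*\Big)=\prod_j(1-\partial_j)\det\Big(\sum_jz_jM_j\Big)\Big|_{z=s\one}.
\]
This polynomial is real-rooted. With positive probability, the least eigenvalue of $\sum_jv_jv_j^*$ is at least its least root.
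\end{lem}

The identity and real-rootedness are Theorem 4.1, Lemma 5.2 and Corollary 4.4 of \cite{MSS}, in the numbering of the arXiv version. By Theorem 4.5 there, the characteristic polynomials of the outcomes, weighted by their probabilities, form an interlacing family. The reflection $q(s)\mapsto(-1)^dq(-s)$ preserves common interlacings. The last assertion is Theorem 3.4 of \cite{MSS} for the reflected family.

\begin{lem}\label{le:stable}
Let $M_j\succeq0$ with $\sum_jM_j=I$, and let $t\in\R$. Apply any of the operators $1+t\partial_i$ to $\det(\sum_jz_jM_j)$, and then assign real values to all variables but one. The resulting polynomial is zero or real-rooted. Moreover, every real-rooted polynomial $f$ of degree at most $r$ satisfies
\[
 ff''\le(1-1/r)(f')^2\qquad\text{on }\R .
\]
\end{lem}

\begin{proof}
The determinant is real stable \cite[Proposition 3.6]{MSS}. If a nonconstant univariate polynomial $q$ has no zero in the upper half-plane, then $\im(q'/q)<0$ there. Hence $q+tq'$ has no zero there either. It follows that $1+t\partial_i$ preserves real stability. By Hurwitz's theorem, assigning real values gives a real stable polynomial or zero.

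The inequality is trivial where $f=0$. Elsewhere, if $z_1,z_2,\dots$ are the roots of $f$, the Cauchy--Schwarz inequality gives
\[
 \frac{f'(s)^2-f(s)f''(s)}{f(s)^2}=\sum_i\frac1{(s-z_i)^2}\ge\frac1r\Big(\sum_i\frac1{s-z_i}\Big)^2=\frac{f'(s)^2}{rf(s)^2}.\qedhere
\]
\end{proof}

\begin{lem}[{Homotopy invariance, \cite[Chapter 2]{Lloyd}}]\label{le:degree}
Let $V$ be a finite-dimensional real vector space, and let $\Omega$ be a bounded, relatively open subset of $[0,t_1]\times V$. Let $H:\overline\Omega\to V$ be continuous, with no zero in $\overline\Omega\setminus\Omega$. Then the Brouwer degree of $H(t,\cdot)$ at $0$ on $\Omega_t=\{\theta:(t,\theta)\in\Omega\}$ is independent of $t$. If this degree is nonzero, then $H(t,\cdot)$ has a zero in $\Omega_t$ for every $t$.
\end{lem}

The last lemma combines fractional base packing \cite{Edmonds} with the scaling of Barthe and Forster \cite{Barthe,Forster}. We include the short proof.

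\begin{lem}\label{le:scale}
If $0<\sigma<\sigma(A)$, there is a positive diagonal matrix $\Gamma$ such that the orthogonal projection onto $\Gamma A\C^n$ has all diagonal entries at most $1/\sigma$.
\end{lem}

\begin{proof}
Call an $n$-element set $B$ of rows a basis if the submatrix $A_B$ is invertible. Given $y\in[0,\infty)^m$, choose a basis greedily in increasing order of $y_j$. For each $s\ge0$,
\begin{align*}
 |\{j\in B:y_j>s\}|&=\dim\{h\in A\C^n:h_j=0\text{ whenever }y_j\le s\}\\
 &\le|\{j:y_j>s\}|/\sigma(A).
\end{align*}
Integration in $s$ gives $\ip y{\one_B}\le\ip y\one/\sigma(A)$. By the minimax theorem, some convex combination of the vectors $\one_B$ has all coordinates at most $1/\sigma(A)$. After a small perturbation, we obtain a convex combination $q$ in which every basis has positive coefficient and $q_j\le1/\sigma$ for all $j$.

By the Cauchy--Binet formula,
\[
 \varphi(\theta):=\log\det\big(A^*\diag(\e^\theta)A\big)-\ip q\theta=\log\sum_B|\det A_B|^2\e^{\ip{\one_B-q}\theta}.
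\]
Let $V_0$ be the span of the differences $\one_B-\one_{B'}$. For $0\ne\theta\in V_0$, we have $\max_B\ip{\one_B-q}\theta>0$. Hence $\varphi$ attains a minimum on $V_0$. The gradient of $\varphi$ always lies in $V_0$, so it vanishes at that minimum. The $j$th partial derivative of $\log\det(A^*\diag(\e^\theta)A)$ is the $j$th diagonal entry of the projection onto $\Gamma A\C^n$, where $\Gamma=\diag(\e^{\theta/2})$. At the minimum, this entry equals $q_j\le1/\sigma$.
\end{proof}

\end{document}
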